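# A SHORT CONVERGENCE ANALYSIS OF TWO $P_1$ FINITE ELEMENT METHODS FOR A STATE-CONSTRAINED OPTIMAL CONTROL PROBLEM WITH NEUMANN BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error estimates of Brenner, Oh and Sung for two $P_1$ finite element methods, with and without mass lumping, for an elliptic optimal control problem with an upper bound on the state. The domain is a polygon that need not be convex, and the meshes are quasi-uniform or graded. The bound is continuous, locally $W^{2,\infty}$, and has a normal derivative uniformly larger than the Neumann data. One energy argument treats both methods. The regularity result and the interior pointwise estimate that it requires are proved directly.

## 1. Introduction

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon, convex or not. Our subject is the problem (cf. [10])

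$$(\bar y,\bar u)=\operatorname*{argmin}_{(y,u)}\Big[\frac12\|y-y_d\|^2+\frac\beta2\|u\|^2\Big],\tag{1.1}$$

where the pairs $(y,u)\in H^1(\Omega)\times L^2(\Omega)$ are subject to

$$a(y,w)=(u,w)+\int_{\partial\Omega}gw\,ds\qquad\forall\,w\in H^1(\Omega),\tag{1.2}$$

$$y\le\psi\qquad\text{in }\Omega.\tag{1.3}$$

Here $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2(\Omega)$, and $a(y,w)=(\nabla y,\nabla w)+(y,w)$ is the inner product of $H^1(\Omega)$. The data satisfy the following conditions:

(i) $y_d\in L^2(\Omega)$ and $\beta>0$;

(ii) $g=\partial\zeta_g/\partial n$ with $\zeta_g\in H^2(\Omega)$;

(iii) $\psi\in C(\bar\Omega)\cap W^{2,\infty}_{loc}(\Omega)$, and $\partial\psi/\partial n-g\ge c_0$ a.e. on $\partial\Omega$ for a constant $c_0>0$.

*Remark 1.1.* To give $\partial\psi/\partial n$ a meaning, we understand in (iii) that $\psi=\psi_1+\psi_2$, where $\psi_1\in C^1(\bar\Omega)$, and $\psi_2\in H^1(\Omega)$ has its Laplacian in $L^2(\Omega)$ and its normal derivative in $L^2(\partial\Omega)$. This covers classical normal derivatives, $H^2$ traces and corner singularities. In [5] the condition is written $\partial\psi/\partial n>g$, with the boundary regularity of $\psi$ left implicit. There, as here, it is used only to ensure that $\bar y<\psi$ on $\partial\Omega$, and our results hold whenever this inequality does. The further assumptions $\psi\in H^3_{loc}(\Omega)$ and $\zeta_g\in H^4(\Omega)$ of [5] are not needed.

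Let $V$ be the space of all $z\in H^1(\Omega)$ for which $a(z,\cdot)=(f,\cdot)$ on $H^1(\Omega)$ with some $f\in L^2(\Omega)$. Then $f=\mathscr Lz:=-\Delta z+z$, and $\mathscr L:V\to L^2(\Omega)$ is bijective. By elliptic regularity [12, 16] there is an $\alpha\in(\frac12,1]$, equal to $1$ for convex $\Omega$, such that $V\subset H^{1+\alpha}(\Omega)\subset C(\bar\Omega)$ and

$$\|z\|_{L^\infty(\Omega)}+\|z\|_{H^{1+\alpha}(\Omega)}\le C\|\mathscr Lz\|\qquad\forall\,z\in V.\tag{1.4}$$

The condition (1.2) says that $y\in\zeta_g+V$ and $u=\mathscr Ly$. Note that $V$ contains the constants.

Our aim is a simple proof that, under (i)–(iii), the two $P_1$ finite element methods (FEMs) of [5] satisfy

$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C\delta_h,\qquad \delta_h:=|\ln h|^{\frac12}h+h^\tau,\tag{1.5}$$

and a companion estimate in $L^\infty(\Omega)$. Here $\tau=\alpha$ on quasi-uniform meshes and $\tau=1$ on meshes graded at the reentrant corners.

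These estimates are Theorems 5.1, 5.2, 6.1 and 6.2 of [5], which builds on the Dirichlet case in [4]. The proofs there follow the framework of [7], which is surveyed in [3] and also underlies later work such as [18]. They lift the discrete error to $V$ by an auxiliary operator and control that operator by an interior energy estimate. Mass lumping requires a second analysis, based on the $H^1$ stability of the $L^2$ projection. They also quote the regularity theory of fourth order variational inequalities [9, 14] and interior maximum norm estimates [22, 24]. The earlier analyses in [13, 19, 11] give the rates $h^{1-\epsilon}$ and $h|\ln h|$ in the plane and do not cover reentrant corners.

The present proof rests on three observations.

1. Since $\bar u\in H^1(\Omega)$, the optimality condition can be tested directly with finite element functions, after which $\bar u$ may be replaced by its Ritz projection. No lifting operator, mesh dependent norm or discrete multiplier is needed, and mass lumping only adds one term to a residual.
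2. The Ritz projection of $\bar y$ becomes admissible when a constant is subtracted from it.
3. In the plane, the two quoted theories can be bypassed. The regularity of $(\bar y,\bar u)$ can be read off from the logarithmic potential of the multiplier. The interior pointwise error, including the pollution from the corners, is bounded by a product of two weighted norms, each of size $\delta_h$.

Beyond (1.4) and the interpolation estimate (4.2), we use only textbook facts.

Several ingredients are borrowed. Subtracting the two optimality conditions is the method of [13], and lowering a Ritz projection to make it admissible appears in [19, 4, 5]. Comparing both unknowns with their Ritz projections is familiar from mixed methods for the biharmonic equation [23]. The proof of Lemma 2.2 is a planar version of arguments in [14, 9] (see also [11]) and includes a classical device from potential theory [17]. The proof of Lemma 4.1 adapts the weighted norm technique of [20, 21, 15]. Our contribution is the way these are shortened and combined.

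Section 2 treats the continuous problem and Section 3 defines the FEMs. Section 4 contains estimates for the Ritz projection, Section 5 the convergence analysis, and Section 6 some closing comments.

We write $A\lesssim B$ for $A\le CB$ with $C$ independent of the mesh size, and $A\approx B$ if also $B\lesssim A$.

## 2. The Continuous Problem

The state $\zeta_g-c$ is admissible for large constants $c$. Hence the strictly convex problem (1.1)–(1.3) has a unique solution, and

$$(\bar y-y_d,z)+\beta(\bar u,\mathscr Lz)\ge0\qquad\text{for all }z\in V\text{ with }z\le\psi-\bar y.\tag{2.1}$$

### The Active Set

Let $\mathfrak A=\{x\in\bar\Omega:\bar y(x)=\psi(x)\}$. The following fact goes back to [8, Appendix].

**Lemma 2.1.** *The set $\mathfrak A$ is a compact subset of $\Omega$.*

*Proof.* Since $\mathfrak A$ is closed, it suffices to rule out a point $x_0\in\mathfrak A\cap\partial\Omega$. Use polar coordinates at such a point. Let $P$ be the affine Taylor polynomial of $\psi_1$ at $x_0$ and put $w=P+\psi_2-\bar y$. Then $w\in H^1(\Omega)\cap C(\bar\Omega)$, $\Delta w\in L^2(\Omega)$, $w(x_0)=0$ and $w\ge-o(r)$. Moreover $\partial w/\partial n\ge c_0/2$ near $x_0$.

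For small $r$ the set $S_r=\Omega\cap B(x_0,r)$ is a sector $0<\theta<\omega$. Let $m(r)=\int_0^\omega w(r,\theta)\,d\theta$. Green's formula for $w$ with radial test functions gives, for almost all small $r$,

$$r\,m'(r)=\int_{S_r}\Delta w\,dx-\int_{\partial\Omega\cap B(x_0,r)}\frac{\partial w}{\partial n}\,ds\le Cr\|\Delta w\|_{L^2(S_r)}-c_0r\le-\frac{c_0}2r.$$

Since $m(0+)=0$, we obtain $m(r)\le-c_0r/2$. This contradicts $w\ge-o(r)$. $\square$

### The Lagrange Multiplier

There is a finite nonnegative measure $\lambda$ supported on $\mathfrak A$ such that (cf. [10])

$$(\bar y-y_d,z)+\beta(\bar u,\mathscr Lz)=-\int z\,d\lambda\qquad\forall\,z\in V.\tag{2.2}$$

To see this, denote the left-hand side by $-\Lambda(z)$. If $\mathfrak A=\emptyset$, then (2.1) gives $\Lambda=0$. Otherwise let $m>\max_{\mathfrak A}z$. By compactness $t(z-m)\le\psi-\bar y$ for small $t>0$, so $\Lambda(z)\le m\Lambda(1)$ by (2.1). Taking $z=-1$ in (2.1) shows that $\Lambda(1)\ge0$. Thus $\Lambda$ is dominated by the sublinear functional $z\mapsto\Lambda(1)\max_{\mathfrak A}z$. A Hahn–Banach extension to $C(\bar\Omega)$ with the same bound is nonnegative on all functions that are nonnegative on $\mathfrak A$, and the Riesz representation theorem yields $\lambda$.

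### Regularity of $\bar y$ and $\bar u$

**Lemma 2.2.** *We have $\bar y\in W^{2,\infty}_{loc}(\Omega)$, $\bar u\in H^1(\Omega)$ and*

$$(\bar y-y_d,z)+\beta a(\bar u,z)=-\int z\,d\lambda\qquad\forall\,z\in H^1(\Omega)\cap C(\bar\Omega).\tag{2.3}$$

*Proof.* Define

$$U=-\frac1{2\pi}\ln|x|*\lambda\qquad\text{and}\qquad W=\frac1{8\pi}|x|^2(\ln|x|-1)*\lambda.$$

The potential $U$ is lower semicontinuous and locally bounded below, and $-\Delta U=\lambda$. Differentiating the kernel of $W$ twice, we find

$$\partial_i\partial_jW=-\frac{\delta_{ij}}2U+\frac1{8\pi}\Big(\frac{2x_ix_j}{|x|^2}-\delta_{ij}\Big)*\lambda.\tag{2.4}$$

In particular $\Delta W=-U$ and $\Delta^2W=\lambda$. Since $\Delta\bar y=\bar y-\bar u$, testing (2.2) with $z\in C_c^\infty(\Omega)$ shows that $\beta\Delta^2\bar y+\lambda\in L^2(\Omega)$. Hence $\Delta^2(\beta\bar y+W)\in L^2(\Omega)$, and interior regularity gives

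$$\beta\bar y+W\in H^4_{loc}(\Omega)\subset C^2(\Omega).\tag{2.5}$$

We claim that $U$ is bounded above, and may assume $\mathfrak A\neq\emptyset$. By (2.5) and (iii),

$$\beta\Delta(\psi-\bar y)=b-U\qquad\text{with }b\in L^\infty_{loc}(\Omega).$$

By Lemma 2.1 there is a bound $M$ for $b$ in a neighborhood of $\mathfrak A$. If $U(x_0)>M$ at some $x_0\in\mathfrak A$, then lower semicontinuity makes $\psi-\bar y$ strictly superharmonic near $x_0$. This is impossible, because $\psi-\bar y$ has a minimum at $x_0$. So $U\le M$ on $\mathfrak A$.

For arbitrary $x\in\mathbb R^2$, let $x_0$ be a nearest point of $\mathfrak A$. Then $|x_0-\xi|\le2|x-\xi|$ for all $\xi\in\mathfrak A$, and therefore

$$U(x)\le U(x_0)+\frac{\ln2}{2\pi}\lambda(\mathfrak A)\le M+\frac{\ln 2}{2\pi}\lambda(\mathfrak A).$$

Thus $U$ is locally bounded. The last kernel in (2.4) is bounded, so (2.4) and (2.5) give $\bar y\in W^{2,\infty}_{loc}(\Omega)$.

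Next, the mollifications $U_t$ of $U$ are locally uniformly bounded and satisfy $\|\Delta U_t\|_{L^1(\mathbb R^2)}\le\lambda(\mathfrak A)$. For $0\le\chi\in C_c^\infty(\mathbb R^2)$, the quantity

$$\int\chi|\nabla U_t|^2dx=\frac12\int U_t^2\,\Delta\chi\,dx-\int\chi U_t\,\Delta U_t\,dx$$

therefore stays bounded as $t\to0$, and so $U\in H^1(\Omega)$. As $\lambda=-\Delta U$ has compact support in $\Omega$, cutting off and mollifying $z$ shows that $|\int z\,d\lambda|\lesssim\|z\|_{H^1(\Omega)}$ for $z\in H^1(\Omega)\cap C(\bar\Omega)$. Hence there is a $p\in H^1(\Omega)$ with

$$a(p,z)=(y_d-\bar y,z)-\int z\,d\lambda$$

for all such $z$. For $z\in V$ this reads $(p,\mathscr Lz)=\beta(\bar u,\mathscr Lz)$, by (2.2). Since $\mathscr LV=L^2(\Omega)$, we conclude that $p=\beta\bar u$. $\square$

## 3. The Discrete Problems

Let $\mathscr T_h$ be a shape regular triangulation of $\Omega$, with element diameters $h_T$ and $h=\max h_T$. Let $V_h\subset H^1(\Omega)$ be the $P_1$ finite element space, $I_h$ the nodal interpolation operator, and

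$$K_h=\{y_h\in V_h:y_h\le I_h\psi\}.$$

The two FEMs differ only in the choice of an inner product $(\cdot,\cdot)_*$ on $V_h$. The first uses $(v,w)_*=(v,w)$, and the second uses the lumped product

$$(v,w)_*=\sum_{T\in\mathscr T_h}\frac{|T|}3\sum_{p\text{ vertex of }T}v(p)w(p).$$

In both cases

$$(v,v)_*\approx\|v\|^2\quad\text{and}\quad|(v,w)-(v,w)_*|\lesssim h\|\nabla v\|\,\|w\|\qquad\forall\,v,w\in V_h.\tag{3.1}$$

The first relation follows by scaling. For the second, note that the two products agree on $T$ when $v$ is constant there, so we can subtract from $v$ its mean on $T$ and apply the Poincaré inequality.

Define $\mathscr L_{h,g}:V_h\to V_h$ by

$$(\mathscr L_{h,g}y_h,v)_*=a(y_h,v)-\int_{\partial\Omega}gv\,ds\qquad\forall\,v\in V_h.\tag{3.2}$$

The discrete state and control are

$$\bar y_h=\operatorname*{argmin}_{y_h\in K_h}\Big[\frac12\|y_h-y_d\|^2+\frac\beta2(\mathscr L_{h,g}y_h,\mathscr L_{h,g}y_h)_*\Big],\qquad\bar u_h=\mathscr L_{h,g}\bar y_h.\tag{3.3}$$

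By (3.2) we have $(\bar u_h,\mathscr L_{h,g}y_h-\bar u_h)_*=a(\bar u_h,y_h-\bar y_h)$. The optimality condition therefore has the same form for both methods:

$$(\bar y_h-y_d,y_h-\bar y_h)+\beta a(\bar u_h,y_h-\bar y_h)\ge0\qquad\forall\,y_h\in K_h.\tag{3.4}$$

## 4. Preliminary Estimates

From now on $\mathscr T_h$ is either quasi-uniform, in which case $\tau=\alpha$, or graded, in which case $\tau=1$. Graded means, as usual, that $h_T\approx h\prod_j|c_j-c_T|^{1-\nu_j}$. Here $c_T$ is the centroid of $T$, the $c_j$ are the reentrant corners, with angles $\omega_j$, and $0<\nu_j<\pi/\omega_j$.

Since $|c_j-c_T|\gtrsim h_T$, in both cases there is a $\kappa\ge1$ such that

$$h_T\gtrsim h^\kappa\ \text{ for all }T,\qquad h_T\approx h\ \text{ if }T\text{ meets a fixed compact subset of }\Omega.\tag{4.1}$$

### 4.1. The Operators $I_h$ and $R_h$

On these meshes one has the classical estimate [1, 2, 16]

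$$\|z-I_hz\|_{H^1(\Omega)}\lesssim h^\tau\|\mathscr Lz\|\qquad\forall\,z\in V.\tag{4.2}$$

The Ritz projection $R_h:H^1(\Omega)\to V_h$ is the orthogonal projection with respect to $a(\cdot,\cdot)$. By (4.2) and the Aubin–Nitsche argument [6],

$$\|v-R_hv\|\lesssim h^\tau\|v-R_hv\|_{H^1(\Omega)}\le h^\tau\|v\|_{H^1(\Omega)}\qquad\forall\,v\in H^1(\Omega).\tag{4.3}$$

Since $\bar y\in\zeta_g+V$ and $\zeta_g\in H^2(\Omega)$, it follows that

$$\|\bar y-R_h\bar y\|_{H^1(\Omega)}\le\|\bar y-I_h\bar y\|_{H^1(\Omega)}\lesssim h^\tau,\qquad\|\bar y-R_h\bar y\|\lesssim h^{2\tau}.\tag{4.4}$$

An inverse estimate, (4.1) and the Sobolev inequality give

$$\|v\|_{L^\infty(\Omega)}\lesssim h^{-\frac12}\|v\|_{L^{4\kappa}(\Omega)}\lesssim h^{-\frac12}\|v\|_{H^1(\Omega)}\qquad\forall\,v\in V_h.$$

We apply this to $R_h\bar y-I_h\bar y$ and to $R_hz-I_hz$. Using (1.4), (4.2), (4.4) and $\tau>\frac12$, we obtain

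$$\|R_h\bar y-I_h\bar y\|_{L^\infty(\Omega)}\lesssim h^{\tau-\frac12},\tag{4.5}$$

$$\|R_hz\|_{H^1(\Omega)}+\|R_hz\|_{L^\infty(\Omega)}\lesssim\|\mathscr Lz\|\qquad\forall\,z\in V.\tag{4.6}$$

### 4.2. An Interior Estimate

**Lemma 4.1.** *If $D\subset\Omega$ is compact, then $\|R_h\bar y-I_h\bar y\|_{L^\infty(D)}\lesssim\delta_h^2$.*

*Proof.* Fix $r_0>0$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ at all points within distance $2r_0$ of $D$. By (4.5) we may assume that $h$ is small, and in particular that $h\le r_0$.

Let $T_0$ be a triangle that meets $D$, and let $B(c,2\rho)$ be its inscribed disc. By (4.1), $\rho\approx h$. Since $R_h\bar y-I_h\bar y$ is affine on $T_0$, it suffices to bound it at each point $x_0\in B(c,\rho)$. Its value there equals its mean over $B=B(x_0,\rho)\subset T_0$. All constants below are independent of $T_0$ and $x_0$.

*The weight.* Put $r=|x-x_0|$ and $\sigma=(r^2+h^2)^{1/2}$. Then $\sigma\ge h$ and $|\nabla\sigma|\le1$, so $\sigma$ varies by at most a factor $2$ on each triangle. Integration in polar coordinates gives

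$$h\|\sigma^{-1}\|\lesssim\delta_h\qquad\text{and}\qquad h\|\sigma^{-2}\|\lesssim1.\tag{4.7}$$

Define $\|v\|_\pm^2=\int_\Omega\sigma^{\pm2}(|\nabla v|^2+v^2)\,dx$, so that $|a(v,w)|\le\|v\|_+\|w\|_-$.

Let $\eta=\bar y-I_h\bar y$. On $B(x_0,r_0)$ we have $|\eta|+h|\nabla\eta|\lesssim h^2$ by Lemma 2.2, and elsewhere $\sigma\ge r_0$. Hence, by (4.4) and (4.7),

$$\|\eta\|_-\lesssim h\|\sigma^{-1}\|+\|\eta\|_{H^1(\Omega)}\lesssim\delta_h.\tag{4.8}$$

*The test function.* Let $\Gamma=\chi\gamma$, where

$$2\pi\gamma=\begin{cases}-\ln r&\text{if }r\ge\rho,\\-\ln\rho+\frac12(1-r^2/\rho^2)&\text{if }r\le\rho.\end{cases}$$

The function $\gamma$ is $C^1$ and $-\Delta\gamma=|B|^{-1}1_B$. Thus $\Gamma\in H^2(\Omega)$ has compact support, and

$$\mathscr L\Gamma=|B|^{-1}1_B+f,\qquad\|f\|\lesssim1,\qquad|D^2\Gamma|\lesssim\sigma^{-2},\tag{4.9}$$

where $f=\chi\gamma-2\nabla\chi\cdot\nabla\gamma-\gamma\Delta\chi$. By (4.3), (4.7) and (4.9), the error $E=\Gamma-R_h\Gamma$ satisfies

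$$\|E\|_{H^1(\Omega)}\lesssim h\|D^2\Gamma\|\lesssim1,\qquad\|E\|\lesssim h^\tau.$$

Let $\phi=\sigma^2E$. Since $\sigma^2$ is a quadratic polynomial and $R_h\Gamma$ is piecewise affine, (4.9) gives $|D^2\phi|\lesssim1+\sigma|\nabla E|+|E|$ on each triangle. The local estimate $\|\phi-I_h\phi\|_{H^1(T)}\lesssim h\|D^2\phi\|_{L^2(T)}$ and the bound $\sigma\ge h$ now yield

$$\|\phi-I_h\phi\|_-\lesssim h\|\sigma^{-1}\|+h\|\nabla E\|+\|E\|\lesssim\delta_h.$$

By the product rule and Galerkin orthogonality,

$$\|E\|_+^2=a(E,\phi-I_h\phi)-2(\sigma\nabla E,E\nabla\sigma)\le\|E\|_+\big(\|\phi-I_h\phi\|_-+2\|E\|\big),$$

and therefore

$$\|E\|_+\lesssim\delta_h.\tag{4.10}$$

*Conclusion.* Using Galerkin orthogonality twice, we have

$$(\mathscr L\Gamma,\bar y-R_h\bar y)=a(\Gamma,\bar y-R_h\bar y)=a(E,\eta).$$

It follows from (4.4) and (4.8)–(4.10) that

$$\Big|\frac1{|B|}\int_B(\bar y-R_h\bar y)\,dx\Big|\le\|E\|_+\|\eta\|_-+\|f\|\,\|\bar y-R_h\bar y\|\lesssim\delta_h^2.$$

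Since $|\eta|\lesssim h^2$ on $B$, the mean of $R_h\bar y-I_h\bar y$ over $B$ obeys the same bound. $\square$

## 5. Convergence Analysis

In this section $(\bar y_h,\bar u_h)$ is the solution of (3.3) for either inner product. Let $\epsilon_h$ be the smallest nonnegative number such that

$$R_h\bar y-I_h\psi\le\epsilon_h\ \text{ on }\bar\Omega\qquad\text{and}\qquad I_h\psi-R_h\bar y\le\epsilon_h\ \text{ on }\mathfrak A.\tag{5.1}$$

### 5.1. An Abstract Error Estimate

**Lemma 5.1.** *With $s_h=h^\tau+\epsilon_h+\epsilon_h^{1/2}$, we have*

$$\|\bar u-\bar u_h\|+\|R_h\bar y-\bar y_h\|_{H^1(\Omega)}+\|R_h\bar y-\bar y_h\|_{L^\infty(\Omega)}\lesssim s_h.$$

*Proof.* By (5.1), the function $y_h=R_h\bar y-\epsilon_h$ belongs to $K_h$. Put

$$e=y_h-\bar y_h\qquad\text{and}\qquad d=R_h\bar u-\bar u_h.$$

Subtracting the state equations (1.2) and (3.2), we get

$$a(e,v)=(d,v)_*+q(v)\qquad\forall\,v\in V_h,\tag{5.2}$$

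where $q(v)=(\bar u-\epsilon_h,v)-(R_h\bar u,v)_*$. Since $\bar u\in H^1(\Omega)$, (3.1) and (4.3) give

$$|q(v)|\lesssim\big(\|\bar u-R_h\bar u\|+\epsilon_h+h\|\nabla R_h\bar u\|\big)\|v\|\lesssim s_h\|v\|.\tag{5.3}$$

Now take $z=e$ in (2.3) and subtract (3.4). Using $a(\bar u,e)=a(R_h\bar u,e)$, $\bar y_h\le I_h\psi$ and (5.1), we find

$$(\bar y-\bar y_h,e)+\beta a(d,e)\le\int(\bar y_h-y_h)\,d\lambda\le\int(I_h\psi-R_h\bar y+\epsilon_h)\,d\lambda\le2\epsilon_h\lambda(\mathfrak A).$$

We insert (5.2) with $v=d$ and use (4.4) and (5.3):

$$\|e\|^2+\beta(d,d)_*\le2\epsilon_h\lambda(\mathfrak A)+(y_h-\bar y,e)-\beta q(d)\lesssim s_h^2+s_h\big(\|e\|+\|d\|\big).$$

Hence $\|d\|\lesssim s_h$, and $\|\bar u-\bar u_h\|\lesssim s_h$ by (4.3).

Finally, (5.2) and (5.3) now show that $a(e,\cdot)=(f,\cdot)$ on $V_h$ for some $f\in V_h$ with $\|f\|\lesssim s_h$. Thus $e=R_hz$, where $z\in V$ solves $\mathscr Lz=f$. The estimates for $R_h\bar y-\bar y_h=e+\epsilon_h$ follow from (4.6). $\square$

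### 5.2. Concrete Error Estimates

**Lemma 5.2.** *We have $\epsilon_h\lesssim\delta_h^2$.*

*Proof.* Write

$$R_h\bar y-I_h\psi=(R_h\bar y-I_h\bar y)-I_h(\psi-\bar y).\tag{5.4}$$

By (4.5) this function is bounded uniformly in $h$, so we may assume that $h$ is small. By Lemma 2.1 we can choose a compact neighborhood $D\subset\Omega$ of $\mathfrak A$, and $\psi-\bar y$ has a positive lower bound on $\bar\Omega\setminus D$.

At the vertices outside $D$, the function (5.4) is negative for small $h$, by (4.5). At the vertices in $D$ it is at most $C\delta_h^2$, by Lemma 4.1 and $\bar y\le\psi$. This bounds the first expression in (5.1).

The function $\psi-\bar y$ belongs to $W^{2,\infty}_{loc}(\Omega)$ and vanishes on $\mathfrak A$, so $|I_h(\psi-\bar y)|\lesssim h^2$ on $\mathfrak A$. Together with Lemma 4.1, this bounds the second expression. $\square$

**Theorem 5.1.** *Assume (i)–(iii), and let $\mathscr T_h$ be quasi-uniform ($\tau=\alpha$) or graded ($\tau=1$). Let $(\bar y,\bar u)$ solve (1.1)–(1.3), and let $(\bar y_h,\bar u_h)$ be given by (3.3), with or without mass lumping. Then*

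$$\|\bar u-\bar u_h\|_{L^2(\Omega)}+\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C\big(|\ln h|^{\frac12}h+h^\tau\big),$$

$$\|\bar y-\bar y_h\|_{L^\infty(\Omega)}\le C\big(|\ln h|^{\frac12}h+h^\tau\big)+\|\bar y-R_h\bar y\|_{L^\infty(\Omega)},$$

*with a constant $C$ that does not depend on $h$.*

*Proof.* Since $h\le\operatorname{diam}\Omega$, we have $\delta_h\lesssim1$, and so $s_h\lesssim\delta_h$ by Lemma 5.2. Both estimates follow from Lemma 5.1, (4.4) and the triangle inequality. $\square$

## 6. Concluding Remarks

The analysis uses the discrete inner product only through (3.1). Theorem 5.1 therefore holds for every inner product on $V_h$ with these two properties.

Lemmas 2.1, 2.2 and 4.1 take the place of results that are quoted from the literature in [5]. A reader who accepts those results needs only the standard estimates of Sections 3 and 4.1, together with Section 5.

The proofs of these three lemmas rely on the dimension being two, through the sector computation, the bounded kernel in (2.4) and the integrals (4.7). We make no claim about polyhedral domains, or about the sharpness of the factor $|\ln h|^{1/2}$.
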